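\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Hn}{\mathcal{H}}
\newcommand{\be}{\bar{\epsilon}}

\begin{document}
\sloppy

\title{The Price of an Uncertain Tolerance in Top Feasible-Arm Subset Identification with Limited Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the identification of the top $m$ feasible arms among $K$ with a limited budget, when errors up to $\epsilon$ in cost and $2\epsilon$ in reward are forgiven but $\epsilon$ is known only within a factor $\rho$. The price is the worst-case factor by which the error exponent must fall short of $2\epsilon^2/\kappa$, where $\kappa\in[1,K]$ is the effective number of hard arms. For cost threshold $1/2$ and tolerances at most $1/(8K)$, we prove that the price is $\Theta(r\ln(eK/r))$ with $r=\min\{\rho^2,K\}$ if $m\le K/2$, and $\Theta(\ln(e\min\{\rho,K\}))$ if $m=K$. For $m=K$ and $\rho=\infty$, it is exactly the $K$th harmonic number and is attained with the sampling schedule of ``constrained successive accept or reject (CSAR).'' We also show that the error probability of CSAR itself need not vanish when arms lie on the constraint boundary.
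\end{abstract}

\section{Introduction}

We consider a constrained multi-armed bandit with $K$ arms, in which a play yields a random reward and a random cost in $[0,1]$. An arm is feasible if its mean cost is at most $\tau$. After $H$ plays, we must return the $m$ feasible arms with the largest mean rewards, or all feasible arms if there are fewer than $m$. Chang~\cite{chang} introduced the algorithm CSAR for this problem and bounded its error probability by
\begin{equation}
\label{csar}
2K^2\exp\Bigl(-\frac{(H-K)\Delta_{\min}}{K(\ln K+1)}\Bigr).
\end{equation}
Here $\Delta_{\min}=\min\{\Delta_c^2/2,\Delta^2/8\}$, where $\Delta_c$ is the smallest distance of a mean cost from $\tau$ and $\Delta$ is the reward gap between the $m$th and the $(m+1)$st feasible arms.

The bound is void when either gap is zero. For that case, the concluding section of~\cite{chang} proposes adding a tolerance $\epsilon$ to the cost gaps and a tolerance $\delta$ to the reward gaps. CSAR does not read these tolerances, so the proposal asks one run to be good for \emph{all} tolerances at once.

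Our aim is to find how strong such a guarantee can be. We take $\delta=2\epsilon$, which balances the two terms of $\Delta_{\min}$. With a zero gap, the proposed error exponent is of order $\epsilon^2/(K\ln K)$. CSAR does not achieve it (see subsection~\ref{issues}), whereas equal sampling achieves $2\epsilon^2/K$ for every $\epsilon$. One hopes that adaptive sampling can replace $K$ here by the effective number $\kappa\in[1,K]$ of hard arms, defined in~(\ref{kappa}). Suppose that the algorithm is told only that $\be/\rho\le\epsilon\le\be$. We call the least $L$ for which it can guarantee the exponent $2\epsilon^2/(L\kappa)$, on all instances and for all such $\epsilon$, the \emph{price}. For $\tau=1/2$ and $\be\le 1/(8K)$, we obtain the following prices, where $r=\min\{\rho^2,K\}$ and all constants are absolute.
\begin{center}
\begin{tabular}{c|ccc}
 & known ($\rho=1$) & general $\rho$ & unknown ($\rho=\infty$)\\ \hline
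$m\le K/2$ & $\Theta(\ln K)$ & $\Theta(r\ln(eK/r))$ & $\Theta(K)$\\
$m=K$ & $\Theta(1)$~\cite{apt} & $\Theta(\ln(e\min\{\rho,K\}))$ & exactly $\sum_{i=1}^K 1/i$
\end{tabular}
\end{center}
The entry $\Theta(K)$ holds for every $m<K$. For these $m$, no algorithm that ignores the tolerance can remove the factor $K$ from the exponent in~(\ref{csar}), even on instances with a single hard arm. When $m=K$, the harmonic number that produces the factor $\ln K+1$ in~(\ref{csar}) is the best possible constant.

The source of the large price is an arm with a high reward on the constraint boundary. An algorithm that knows $\epsilon$ can accept this arm and disregard its possible substitutes. An algorithm that must also serve a much smaller tolerance has to discard the arm whenever it looks slightly infeasible. It must then find a good substitute among many arms.

Tolerances have long been used as inputs in constrained ranking and selection (see, e.g.,~\cite{ak}). The case $m=K$ is the thresholding bandit problem, for which the APT algorithm of Locatelli \emph{et al.}~\cite{apt} has a constant price but takes $\epsilon$ as an input. Our results show that this input is needed. For unconstrained best-arm identification, Zhao \emph{et al.}~\cite{zhao} showed that sequential halving adapts to all tolerances up to logarithmic factors, and Jourdan \emph{et al.}~\cite{jourdan} also gave guarantees that hold for every tolerance. Our results show that one stochastic constraint rules out adaptation at logarithmic cost.

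Top feasible-arm identification has been studied with fixed confidence~\cite{ks19}~\cite{cai}, and best feasible-arm identification with a fixed budget~\cite{faizal}~\cite{mukherjee}. The fixed-budget lower bounds in~\cite{cl}~\cite{degenne}~\cite{goldberger} measure the cost of not knowing the instance in exact identification. We are not aware of an earlier lower bound on the cost of not knowing the tolerance in our problem. We borrow from~\cite{cl} and~\cite{degenne} the method of comparing one reference instance with many alternatives of different difficulties.

\section{Top Feasible-Arm Subset Identification with Tolerance: Algorithms}

\subsection{Preliminaries}

Let $A$ be a set of $K\ge 2$ arms, let $1\le m\le K$, and let $\tau\in(0,1)$. An \emph{instance} $\nu$ gives each $a\in A$ a reward distribution and a cost distribution on $[0,1]$, with means $\mu(a)$ and $C(a)$. All samples are independent. We allow equal means and we allow $C(a)=\tau$. An algorithm makes at most $H$ plays, adaptively and possibly at random, and returns a set $T\subseteq A$. Write $\Hn_k=\sum_{i=1}^k 1/i$.

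The proposal in~\cite{chang} defines $\epsilon$-feasible and $\epsilon$-infeasible arms but does not say which outputs are acceptable. We complete it as follows. For $\epsilon>0$, a set $T$ with $|T|\le m$ is \emph{$\epsilon$-correct} if
\begin{itemize}
\item[(C1)] $C(a)\le\tau+\epsilon$ for all $a\in T$, and
\item[(C2)] whenever $b\notin T$ has $C(b)\le\tau-\epsilon$, we have $|T|=m$ and $\mu(b)\le\mu(a)+2\epsilon$ for all $a\in T$.
\end{itemize}
An exact solution is $\epsilon$-correct for all $\epsilon$, and an $\eta$-correct set is $\epsilon$-correct for all $\epsilon\ge\eta$. Let $p_H(\nu,\epsilon)$ be the probability that the output on $\nu$ is not $\epsilon$-correct.

For $f:A\to\mathbb{R}$, let $f_{(i)}$ be its $i$th largest value, counted with multiplicity, and put $f_{(K+1)}=-2$. Let $v(a)=\mu(a)$ if $C(a)\le\tau$, and $v(a)=-2$ otherwise. A \emph{cut} of $\nu$ is a number $\theta$ with
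\[
\max\{-1,v_{(m+1)}\}\le\theta\le\max\{-1,v_{(m)}\}.
\]
A cut is thus a reward level separating the top $m$ feasible arms from the other feasible arms, and $-1$ is a cut when at most $m$ arms are feasible. For any real $\theta$, put
\[
x_\theta(a)=\min\{\mu(a)-\theta,\ \tau-C(a)\}.
\]
For a cut $\theta$, the gap $|x_\theta(a)|\le 1$ measures how far the means of $a$ must move to cross the boundary of the region $\{\mu\ge\theta,\ C\le\tau\}$. The \emph{effective number of hard arms} is
\begin{equation}
\label{kappa}
\kappa_\epsilon(\nu)=\max\biggl\{1,\ \min_{\theta\text{ a cut}}\ \sum_{a\in A}\frac{\epsilon^2}{\max\{|x_\theta(a)|,\epsilon\}^2}\biggr\}.
\end{equation}
It lies in $[1,K]$ and is nondecreasing in $\epsilon$. The outer maximum has no effect in the cases for which tolerances are introduced, such as a tie at the cut or a top arm with $C(a)=\tau$. In those cases, $\kappa_\epsilon/\epsilon^2$ is a sum of inverse squared gaps of the kind used in~\cite{apt} and~\cite{lucb}.

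Fix $\be\in(0,1/2]$ and $\rho\in[1,\infty]$. The \emph{tolerance range} is $[\be/\rho,\be]$, or $(0,\be]$ if $\rho=\infty$. An algorithm may depend on $K,m,\tau,H$ and the range. It \emph{attains} $L$ if
\begin{equation}
\label{attain}
\liminf_{H\to\infty}-\frac1H\ln p_H(\nu,\epsilon)\ge\frac{2\epsilon^2}{L\,\kappa_\epsilon(\nu)}
\end{equation}
for every instance $\nu$ and every $\epsilon$ in the range. The \emph{price} $L^*(\rho)$ is the infimum of the attainable $L$. It is nondecreasing in $\rho$.

\emph{Equal sampling} plays every arm $N$ times and returns the exact solution for the sample means. Its output is $\epsilon$-correct if all $2K$ sample means have errors smaller than $\epsilon$. By Hoeffding's inequality~\cite{hoeff}, it fails with probability at most
\begin{equation}
\label{unif}
4K\exp(-2N\epsilon^2).
\end{equation}
Taking $N=\lfloor H/K\rfloor$ gives $L^*(\rho)\le K$.

The lower bounds use Bernoulli distributions and the change-of-measure inequality of~\cite[Lemma~1]{kcg}. Let $\kl$ denote the Bernoulli relative entropy and $N(a)$ the number of plays of $a$. For two instances $\lambda$ and $\nu$, put
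\[
D(\lambda,\nu)=\sum_{a\in A}E_\lambda[N(a)]\bigl(\kl(\mu_\lambda(a),\mu_\nu(a))+\kl(C_\lambda(a),C_\nu(a))\bigr).
\]
The inequality states that $\kl(\Pr_\lambda(F),\Pr_\nu(F))\le D(\lambda,\nu)$ for every event $F$ determined by the run. Since $\kl(p,p')\ge p\ln(1/p')-\ln2$,
\begin{equation}
\label{com}
\Pr\nolimits_\lambda(F)\ge p>0\quad\Longrightarrow\quad\Pr\nolimits_\nu(F)\ge\bigl(\tfrac12e^{-D(\lambda,\nu)}\bigr)^{1/p}.
\end{equation}
We also use
\begin{equation}
\label{klb}
\kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le5(p-p')^2\quad\text{for }p'\in[3/8,5/8].
\end{equation}

\subsection{Constrained Successive Accept or Reject with Tolerance: Issues}
\label{issues}

By the end of phase $k$, CSAR has played each active arm
\begin{equation}
\label{sched}
n_k=\Bigl\lceil\frac{H-K}{(K+1-k)\Hn_K}\Bigr\rceil
\end{equation}
times. If the empirically feasible active arms outnumber the places left to fill, it deactivates the one with the largest empirical reward gap. That arm is accepted if it is the empirically best one, and rejected otherwise. If no active arm is empirically feasible, CSAR gives up one place.

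The first issue is that an arm on the boundary can look feasible in one phase and infeasible in the next. Let $K=3$, $m=1$, and $\tau=1/2$. Give arms $1,2,3$ the constant rewards $1,3/4,0$. Arms 1 and 2 have Bernoulli$(1/2)$ costs, and arm 3 has cost zero. Suppose that arms 1 and 2 both look feasible in phase 1 and both look infeasible in phase 2. The empirical gaps in phase 1 are $1/4,1/4,1$, so arm 3 is rejected. In phase 2, CSAR gives up its only place and returns $\emptyset$. All three arms are feasible, and this output violates (C2) for every $\epsilon\le1/2$.

Because $n_1/n_2\to2/3$, the two standardized cost estimates of either arm converge in distribution to a normal pair with correlation $\sqrt{2/3}$. Hence
\[
\liminf_{H\to\infty}p_H(\nu,\epsilon)\ge\Bigl(\frac{\arccos\sqrt{2/3}}{2\pi}\Bigr)^2>0.009.
\]
The tolerance version of~(\ref{csar}) therefore fails for CSAR. The theorem in~\cite{chang} is not affected, since it excludes $C(a)=\tau$.

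The second issue is that no algorithm can meet the proposal for two \emph{unrelated} unknown tolerances. For this paragraph, replace $2\epsilon$ in (C2) by $\delta\le1/16$. Keep $K=3$, $m=1$, and $\tau=1/2$, and use Bernoulli distributions. Arms 2 and 3 have cost zero and mean rewards $1/2$ and $0$. Arm 1 has $(\mu,C)=(1/2+2\delta,\tau-2\delta)$ in $\lambda$ and $(\mu,C)=(1/2-2\delta,\tau+2\delta)$ in $\nu$. On $\lambda$ with $\epsilon=\delta$, only $\{1\}$ is correct, so it must be returned with probability tending to one. On $\nu$ with $\epsilon=1/4$, this output is incorrect. By~(\ref{com}) and~(\ref{klb}), the error exponent on $\nu$ is at most $160\delta^2$. However, after the tolerances are added to the gaps of $\nu$, we have $\Delta_{\min}\ge1/32$ for every $\delta$. This is why we tie $\delta$ to $\epsilon$.

\subsection{Successive Certification}

We first give a procedure that tries to certify an $\eta$-correct set at a confidence level set by a parameter $\beta$. It keeps intervals $[\mu^-(a),\mu^+(a)]$ and $[C^-(a),C^+(a)]$, both initially $[0,1]$. After the $N$th play of $a$, each is intersected with the interval of radius $\sqrt{\beta/(2N)}$ around the corresponding sample mean. The resulting bounds on $v(a)$ are
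\[
l(a)=\begin{cases}\mu^-(a)&\text{if }C^+(a)\le\tau\\-2&\text{otherwise,}\end{cases}
\qquad
u(a)=\begin{cases}\mu^+(a)&\text{if }C^-(a)\le\tau\\-2&\text{otherwise.}\end{cases}
\]
The interval $[l(a),u(a)]$ can only shrink. We say that $a$ \emph{covers} the points of this interval. An arm is \emph{open} if it has been played fewer than $N^*=\lfloor2\beta/\eta^2\rfloor+1$ times.
\\

\noindent\textbf{Certify$(\beta,\eta)$}
\begin{itemize}
\item[1.] \textbf{Possible cuts:} Set $\vartheta^-=\max\{-1,l_{(m+1)}\}$ and $\vartheta^+=\max\{-1,u_{(m)}\}$.
\item[2.] \textbf{Exit test:} If some $\vartheta\in[\vartheta^-,\vartheta^+]$ is covered by no open arm, set $P=\{a\,|\,l(a)>\vartheta\}$ and $Q=\{a\,|\,u(a)\ge\vartheta\}$, and return any $T$ with $P\subseteq T\subseteq Q$ and $|T|=\min\{m,|Q|\}$.
\item[3.] \textbf{Sweep:}
\begin{itemize}
\item[3.1] Let $M$ be the set of open arms with $\vartheta^-<l(a)\le u(a)<\vartheta^+$.
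\item[3.2] Among the open arms covering $\vartheta^-$, let $M^-$ consist of the $|M|+1$ with the largest $u$. Among the open arms covering $\vartheta^+$, let $M^+$ consist of the $|M|+1$ with the smallest $l$. In each case, take all of them if there are fewer, and break ties arbitrarily.
\item[3.3] Play each arm of $M\cup M^-\cup M^+$ once. If an interval becomes empty, give up. Otherwise, go to step 1.
\end{itemize}
\end{itemize}
\vspace{0.3cm}

Sampling on both sides of a cut comes from LUCB~\cite{lucb}, which was extended to constraints in~\cite{ks19}. Here the feasibility of a boundary arm is never learned, so the interval of possible cuts may stay long. The sizes in step 3.2 are chosen so that the work is still controlled by the gaps at the true cut.

The next algorithm tries a decreasing geometric sequence of confidence levels, as in the reduction of Balagopalan \emph{et al.}~\cite{fc2fb}. It ends the sequence early and falls back on equal sampling. It is used when $\rho^2\le K$.
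\\

\noindent\textbf{Successive Certification (SC)}
\begin{itemize}
\item[1.] \textbf{Initialization:} Set $\eta=\be/\rho$ and $J=\lfloor\log_2(K/\rho^2)\rfloor+1$.
\item[2.] \textbf{Loop for $j=1,...,J$:} Run Certify$(\beta_j,\eta)$ on fresh samples with $\beta_j=H\eta^2/(132\,J\,2^j)$. Abandon the run if its next play would take it beyond $H/(2J)$ plays. If it returns a set, output that set and stop.
\item[3.] \textbf{Fallback:} Run equal sampling on fresh samples with $N=\lfloor H/(2K)\rfloor$. (Return $\emptyset$ if $N=0$.)
\end{itemize}

\subsection{Successive Feasibility Decision}

When $m=K$, the rewards are irrelevant. We keep the schedule~(\ref{sched}), which descends from~\cite{audibert} and~\cite{bubeck}, and deactivate by distance from the threshold. This deactivation rule is known (cf.~\cite{ks18}). Our contribution is its exact optimality for an unknown tolerance.
\\

\noindent\textbf{Successive Feasibility Decision (SFD)}
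\begin{itemize}
\item[1.] \textbf{Initialization:} Set $A^1=A$ and $T=\emptyset$.
\item[2.] \textbf{Loop for $k=1,...,K$:}
\begin{itemize}
\item[2.1] Bring each $a\in A^k$ up to $n_k$ plays, and let $\hat C^k(a)$ be its sample mean cost.
\item[2.2] Choose $d_k\in A^k$ maximizing $|\hat C^k(a)-\tau|$, and set $A^{k+1}=A^k\setminus\{d_k\}$.
\item[2.3] If $\hat C^k(d_k)\le\tau$, add $d_k$ to $T$.
\end{itemize}
\item[3.] \textbf{Output:} Return $T$.
\end{itemize}

\section{Performance analysis}

We state the main result first. It follows from Theorems~\ref{one}, \ref{chain}, \ref{sc}, \ref{sfd}, and~\ref{thr}, which are combined at the end of the section.

\begin{thm}
\label{main}
Assume that $\tau=1/2$ and $\be\le1/(8K)$. Let $\rho\in[1,\infty]$ and $r=\min\{\rho^2,K\}$. The following hold with absolute constants.
\begin{itemize}
\item[(a)] If $m\le K/2$, then $L^*(\rho)=\Theta(r\ln(eK/r))$.
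\item[(b)] If $m<K$, then $L^*(\rho)$ is $\Omega(r)$ and $O(r\ln(eK/r))$. In particular, it is $\Theta(K)$ for $\rho\ge\sqrt K$.
\item[(c)] If $m=K$, then $L^*(\rho)=\Theta(\ln(e\min\{\rho,K\}))$, and $L^*(\infty)=\Hn_K$.
\end{itemize}
\end{thm}

\subsection{Lower bounds for $m<K$}

Both bounds in this subsection hold at every finite budget. They require only that the algorithm meet the smaller tolerance with probability $1/2$ on one instance. All distributions are Bernoulli, and ``reward'' and ``cost'' refer to their means.

\begin{thm}
\label{one}
Let $K\ge3$, $m<K$, $\tau=1/2$, $0<\epsilon\le1/(8K)$, and $\eta=\epsilon/\rho$ with $1\le\rho<\infty$. There are an instance $\lambda$ and a finite family of instances, not depending on $H$, with the following properties. Each $\nu$ in the family has a cut at which all arms but one have gap at least $1/8$, and $\kappa_\epsilon(\nu)\le2$. Every algorithm with $p_H(\lambda,\eta)\le1/2$ satisfies
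\[
p_H(\nu,\epsilon)\ge\frac1{16}\exp\Bigl(-\frac{800H\epsilon^2}{\min\{\rho^2,K\}}\Bigr)
\]
for some $\nu$ in the family.
\end{thm}

\begin{IEEEproof}
The instance $\lambda$ contains a \emph{crowd} of $q=\max\{m,K-m\}$ arms with reward $1/2$ and cost zero, and an arm $c$ with reward one. Note that $q\ge2$, $q-1\ge K/4$, and $3\epsilon\le1/8$. We complete $\lambda$ and define an instance $\nu^i$ for each crowd arm $i$.

\noindent\textbf{Case $m\le K/2$:} Arm $c$ has cost $\tau+2\eta$. The other $m-1$ arms have reward one and cost zero. An $\eta$-correct set excludes $c$ by (C1). By (C2), it consists of these $m-1$ arms and exactly one crowd arm, which we call \emph{exceptional}. To obtain $\nu^i$, lower the cost of $c$ to $\tau$ and raise the reward of $i$ to $1/2+3\epsilon$. Then $3/4$ is a cut of $\nu^i$.

\noindent\textbf{Case $m>K/2$:} Arm $c$ has cost $\tau-\eta$. The other $K-m-1$ arms have reward zero and cost one. An $\eta$-correct set consists of $c$ and all crowd arms but one, and we call the omitted arm \emph{exceptional}. To obtain $\nu^i$, raise the cost of $c$ to $\tau+\eta$ and lower the reward of $i$ to $1/2-3\epsilon$. Then $-1$ is a cut of $\nu^i$.

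In both cases, every arm other than $c$ has gap at least $1/8$ at the stated cut. Hence $\kappa_\epsilon(\nu^i)\le1+64K\epsilon^2\le2$.

\noindent\textbf{Probability bound:} Let $F_i$ be the event that the output is $\eta$-correct for $\lambda$ and its exceptional arm is not $i$. On $F_i$, the output contains exactly one of $i$ and the exceptional arm. Under $\nu^i$, it contains the one whose reward is lower by $3\epsilon$. It therefore violates (C2) for $\nu^i$ at tolerance $\epsilon$.

Take the two crowd arms with the smallest $E_\lambda[N(\cdot)]$. Both expectations are at most $H/(q-1)\le4H/K$. The union of their two events has $\lambda$-probability at least $1/2$, so one of these arms, say $i$, has $\Pr_\lambda(F_i)\ge1/4$. By~(\ref{klb}),
\[
D(\lambda,\nu^i)\le5(2\eta)^2H+5(3\epsilon)^2\frac{4H}{K}\le\frac{200H\epsilon^2}{\min\{\rho^2,K\}}.
\]
Now apply~(\ref{com}) with $p=1/4$.
\end{IEEEproof}

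The effect does not depend on our choice of gaps. In $\nu^i$, every per-arm gap defined in~\cite{chang} is at least $3/8$, except for the cost gap of $c$.

The next construction gains a logarithmic factor by placing the boundary arm at an unknown position in a list of slightly infeasible arms.

\begin{thm}
\label{chain}
Let $m<K$, $d=K-m+1$, $\tau=1/2$, $0<\epsilon\le1/(8K)$, and $\eta=\epsilon/\rho$ with $1\le\rho\le\sqrt d$. Put $I=\lfloor d/\rho^2\rfloor$. There are an instance $\lambda$ and a finite family of instances, not depending on $H$, such that every algorithm with $p_H(\lambda,\eta)\le1/2$ satisfies
\[
p_H(\nu,\epsilon)\ge\frac14\exp\Bigl(-\frac{260H\epsilon^2}{\rho^2\,\Hn_I\,\kappa_\epsilon(\nu)}\Bigr)
\]
for some $\nu$ in the family.
\end{thm}

\begin{IEEEproof}
In $\lambda$, a set $T_0$ of $m-1$ arms has reward one and cost zero. The remaining arms are numbered $1,...,d$, and arm $i$ has reward $(d-i)/(2d)$ and cost $\tau+2\eta$. The only $\eta$-correct set is $T_0$.

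For $i,b\in\{1,...,d\}$, obtain $\nu^{i,b}$ by lowering the cost of $b$ to $\tau-\epsilon$ and, if $i\ne b$, lowering the cost of $i$ to $\tau$. Because $|T_0|<m$ and $b\notin T_0$, the set $T_0$ is not $\epsilon$-correct for $\nu^{i,b}$.

\noindent\textbf{Effective number of hard arms:} Let $j=\min\{i,b\}$. Then $\theta=(d-j-1/2)/(2d)$ is a cut of $\nu^{i,b}$. Each of the arms $1,...,j$ contributes at most one to the sum in~(\ref{kappa}). Arm $j+k$ has gap at least $(k-1/2)/(2d)$, and the arms of $T_0$ have gap $1/2$. Since $\sum_{k\ge1}(k-1/2)^{-2}<5$,
\[
\kappa_\epsilon(\nu^{i,b})\le j+20d^2\epsilon^2+4K\epsilon^2\le2i.
\]

\noindent\textbf{Probability bound:} Fix $b\in\{1,...,d\}$ with $E_\lambda[N(b)]\le H/d$. By~(\ref{klb}),
\[
\sum_{i=1}^I D(\lambda,\nu^{i,b})\le\sum_{i=1}^I\Bigl(20\eta^2E_\lambda[N(i)]+\frac{45\epsilon^2H}{d}\Bigr)\le\frac{65H\epsilon^2}{\rho^2}.
\]
The weights $1/(i\Hn_I)$, $i=1,...,I$, sum to one. Therefore some $i\le I$ satisfies
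\[
D(\lambda,\nu^{i,b})\le\frac{65H\epsilon^2}{\rho^2\,i\,\Hn_I}\le\frac{130H\epsilon^2}{\rho^2\,\Hn_I\,\kappa_\epsilon(\nu^{i,b})}.
\]
Apply~(\ref{com}) to the event $\{T=T_0\}$ with $p=1/2$.
\end{IEEEproof}

\subsection{Upper bound for all $m$}

\begin{lem}
\label{cert}
Let $\beta\ge1$ and $0<\eta\le1$. On any instance $\nu$, with probability at least $1-4KN^*e^{-\beta}$, Certify$(\beta,\eta)$ returns an $\eta$-correct set after at most $66\beta\kappa_\eta(\nu)/\eta^2$ plays.
\end{lem}

\begin{IEEEproof}
Draw $N^*$ reward samples and $N^*$ cost samples for every arm in advance. By Hoeffding's inequality, with the stated probability, each mean of the first $N\le N^*$ samples is within $\sqrt{\beta/(2N)}$ of its expectation. We work on this event. All intervals then contain the true means, and $l\le v\le u$.

Suppose that $a$ covers a point $\vartheta\ge-1$ after $N\ge1$ plays. From $u(a)\ge\vartheta$, we get $C^-(a)\le\tau$ and $\mu^+(a)\ge\vartheta$. From $l(a)\le\vartheta$, we get $C^+(a)>\tau$ or $\mu^-(a)\le\vartheta$. Both intervals have length at most $\sqrt{2\beta/N}$, so
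\begin{equation}
\label{cover}
|x_\vartheta(a)|\le\sqrt{2\beta/N}.
\end{equation}
If $a$ is not open, the right side is smaller than $\eta$.

\noindent\textbf{Correctness of the output:} In step 2, we have $P\subseteq Q$, and $|P|\le m$ because $\vartheta\ge l_{(m+1)}$. Thus $T$ exists. If $\vartheta>-1$, then $\vartheta\le u_{(m)}$, so $|Q|\ge m$ and $|T|=m$.

The arms in $P$ have $x_\vartheta\ge0$, and the arms outside $Q$ have $x_\vartheta<0$. The arms in $Q\setminus P$ cover $\vartheta$ and are not open, so they have $|x_\vartheta|<\eta$. It follows that $x_\vartheta>-\eta$ on $T$ and $x_\vartheta<\eta$ outside $T$. The first inequality gives (C1). If $b\notin T$ has $C(b)\le\tau-\eta$, the second gives $\mu(b)<\vartheta+\eta$. This forces $\vartheta>-1$ and hence $|T|=m$. Every $a\in T$ has $\mu(a)>\vartheta-\eta$, so (C2) holds.

\noindent\textbf{Size of a sweep:} Fix a cut $\theta$ attaining the minimum in the definition of $\kappa=\kappa_\eta(\nu)$. Since $l\le v\le u$, we always have $\vartheta^-\le\theta\le\vartheta^+$. At the start of a sweep, let $Z$ be the set of all arms covering $\theta$. The exit test has just failed, so $Z$ contains an open arm. We claim that $|M|\le3|Z|$. Split $M\setminus Z$ into the set $M_1$ of arms with $u<\theta$ and the set $M_2$ of arms with $l>\theta$.

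If $M_1\ne\emptyset$, then $\theta>-1$, and so at least $m$ arms have $u\ge v\ge\theta$. At least $m-|Z|$ of them have $l>\theta\ge\vartheta^-$, and none of them is in $M_1$. The arms of $M_1$ also have $l>\vartheta^-$. At most $m$ arms have $l>\vartheta^-$, so $|M_1|\le|Z|$.

If $M_2\ne\emptyset$, then $\vartheta^+>-1$, and so at least $m$ arms have $u\ge\vartheta^+\ge\theta$. At least $m-|Z|$ of them have $l>\theta$, and none of them is in $M_2$. At most $m$ arms have $l>\theta$, because $l\le v$ and $\theta\ge v_{(m+1)}$. So $|M_2|\le|Z|$.

This proves the claim. The sweep therefore makes at most $3|M|+2\le11|Z|$ plays.

\noindent\textbf{Number of plays:} Call a play \emph{useful} if it is a play of an arm in $Z$. Only open arms are played. By this and~(\ref{cover}), an arm $a$ has at most $2\beta/\max\{|x_\theta(a)|,\eta\}^2$ earlier plays whenever it receives a useful one. Since $\beta\ge1$ and the gaps are at most one, the total number $U$ of useful plays satisfies
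\[
U\le\sum_{a\in A}\frac{3\beta}{\max\{|x_\theta(a)|,\eta\}^2}\le\frac{3\beta\kappa}{\eta^2}.
\]

Call a sweep \emph{complete} if it plays every open arm of $Z$. Suppose that a sweep misses an open arm $a\in Z$. Then $a\notin M$, so $a$ covers $\vartheta^-$ or $\vartheta^+$. In the first case, $M^-$ has $|M|+1$ arms. Each of them has $l\le\vartheta^-\le\theta$ and $u\ge u(a)\ge\theta$, so $M^-\subseteq Z$. In the second case, the same argument applies to $M^+$. Thus at least one third of the plays in an incomplete sweep are useful.

An arm of $Z$ that is not open has gap smaller than $\eta$ by~(\ref{cover}), and there are at most $\kappa$ such arms. A complete sweep with $U'$ useful plays therefore has $|Z|\le U'+\kappa$, and it makes at most $11(U'+\kappa)$ plays. The set of open arms of $Z$ can only shrink, and it is nonempty at the start of every sweep. An arm that belongs to it at some complete sweep was played in all earlier complete sweeps. Hence there are at most $N^*\le3\beta/\eta^2$ complete sweeps.

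The total number of plays is at most $11U+11\kappa N^*\le66\beta\kappa/\eta^2$. Every sweep makes at least one play, so the procedure exits within this bound.
\end{IEEEproof}

\begin{thm}
\label{sc}
Let $1\le m\le K$, $\tau\in(0,1)$, $\be\le1/2$, and $1\le\rho\le\sqrt K$. For every instance $\nu$, every $\epsilon\in[\be/\rho,\be]$, and every $H\ge1$, SC satisfies
\[
p_H(\nu,\epsilon)\le12JKH\exp\Bigl(-\frac{H\epsilon^2}{264\,\rho^2J\,\kappa_\epsilon(\nu)}\Bigr),\qquad J=\lfloor\log_2(K/\rho^2)\rfloor+1.
\]
\end{thm}

\begin{IEEEproof}
Steps 2 and 3 each use at most $H/2$ plays. Write $\kappa=\kappa_\epsilon(\nu)$ and $y=H\epsilon^2/(264\rho^2J\kappa)$. We may assume that $y\ge1$, since otherwise the bound exceeds one. Let $j^*$ be the least $j\ge1$ with $2^j\ge\kappa$.

For $j\le\min\{j^*,J\}$, we have $2^j\le2\kappa$. Together with $\eta\ge\epsilon/\rho$, this gives $\beta_j\ge y\ge1$. Also $N^*\le3\beta_j/\eta^2\le H$. With probability at least $1-4JKHe^{-y}$, the conclusion of Lemma~\ref{cert} therefore holds for all these runs, each imagined to continue without a budget limit. On that event, any set returned by one of them is $\eta$-correct and hence $\epsilon$-correct.

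\noindent\textbf{Case $j^*\le J$:} Since $\kappa_\eta(\nu)\le\kappa\le2^{j^*}$, run $j^*$ needs at most $66\beta_{j^*}2^{j^*}/\eta^2=H/(2J)$ plays. SC thus stops at or before this run with a correct output.

\noindent\textbf{Case $j^*>J$:} Here $\kappa>2^J>K/\rho^2$. The only other source of error is the fallback. By~(\ref{unif}), it fails with probability at most $4Ke^{2\epsilon^2}e^{-H\epsilon^2/K}\le8Ke^{-y}$.
\end{IEEEproof}

\subsection{The case $m=K$}

When $m=K$, a set is $\epsilon$-correct exactly when it contains every arm with $C(a)\le\tau-\epsilon$ and no arm with $C(a)>\tau+\epsilon$. The number $-1$ is always a cut, with gaps $\Gamma(a)=|C(a)-\tau|$. Other cuts exist only when all arms are feasible, and they give no larger gaps. Therefore
\[
\kappa_\epsilon(\nu)=\max\Bigl\{1,\sum_{a\in A}\frac{\epsilon^2}{G(a)^2}\Bigr\},\qquad G(a)=\max\{\Gamma(a),\epsilon\}.
\]

\begin{thm}
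\label{sfd}
Let $m=K$, $\tau\in(0,1)$, and $H>K$. For every instance $\nu$ and every $\epsilon>0$, SFD satisfies
\[
p_H(\nu,\epsilon)\le\min\Bigl\{K\bigl(e(1+2z/K)\bigr)^{K/2}e^{-z},\ 2K^2e^{-z/4}\Bigr\},\qquad z=\frac{2(H-K)\epsilon^2}{\Hn_K\,\kappa_\epsilon(\nu)}.
\]
\end{thm}

\begin{IEEEproof}
SFD makes $\sum_kn_k\le H$ plays. Draw all cost samples in advance. For every arm $b$, active or not, let $\xi_k(b)$ be the absolute error of the mean of its first $n_k$ cost samples. Write $\kappa=\kappa_\epsilon(\nu)$.

Suppose that the output is not $\epsilon$-correct. Then in some phase $k$, the arm $a=d_k$ has $g=\Gamma(a)\ge\epsilon$ and is decided wrongly. Let $j=|A^k|=K+1-k$ and $y=|\hat C^k(a)-\tau|$. The wrong decision and the choice of $d_k$ give
\begin{equation}
\label{dev}
\xi_k(a)\ge y+g,\qquad\xi_k(b)\ge\Gamma(b)-y\quad\text{for all }b\in A^k.
\end{equation}

\noindent\textbf{First bound:} Let $S=(\sum_{b\in A^k}\xi_k(b)^2)^{1/2}$, and let $q$ be the number of active arms with $G(b)>S$. Since $S\ge y+g\ge\epsilon$, each such arm differs from $a$ and has $\Gamma(b)>y+g$. By~(\ref{dev}), it has $\xi_k(b)>g$. Hence $S^2\ge(q+1)g^2$. Keeping only $a$ and the $j-1-q$ other active arms with $G(b)\le S$, we get
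\[
\frac{S^2\kappa}{\epsilon^2}\ge\sum_{b\in A^k}\frac{S^2}{G(b)^2}\ge(q+1)+(j-1-q)=j.
\]
Because $n_k\ge(H-K)/(j\Hn_K)$, it follows that $\sum_{b\in A}2n_k\xi_k(b)^2\ge z$.

Now fix $k$. The signed error $Y$ of a mean of $n_k$ samples satisfies $E[e^{sY}]\le e^{s^2/(8n_k)}$ for all real $s$~\cite{hoeff}. If $W$ is an independent standard normal variable and $0<t<1$, then
\[
E[e^{2tn_kY^2}]=E[e^{2\sqrt{tn_k}\,YW}]\le E[e^{tW^2/2}]=(1-t)^{-1/2}.
\]
By independence of the arms and Markov's inequality with $t=2z/(K+2z)$,
\[
\Pr\Bigl(\sum_{b\in A}2n_k\xi_k(b)^2\ge z\Bigr)\le(1-t)^{-K/2}e^{-tz}\le\bigl(e(1+2z/K)\bigr)^{K/2}e^{-z}.
\]
A union bound over $k$ gives the first bound.

\noindent\textbf{Second bound:} In the phase of the wrong decision, an active arm $b$ with the largest $G(b)$ has $G(b)^2\ge j\epsilon^2/\kappa$. By~(\ref{dev}), $\xi_k(a)+\xi_k(b)\ge G(b)$. One of these two arms thus has $2n_k\xi_k^2\ge z/4$. Hoeffding's inequality and a union bound over the arms and phases give $2K^2e^{-z/4}$.
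\end{IEEEproof}

The second bound has the form proposed in~\cite{chang}, with $\kappa_\epsilon(\nu)$ in place of the factor $K$ in the exponent. The next theorem shows that the exponent of the first bound is optimal, including its constant.

\begin{thm}
\label{thr}
Let $m=K$, $\tau=1/2$, and $\be\le1/(8K)$. Then $L^*(\infty)\ge\Hn_K$. For $\rho<\infty$, we have $L^*(\rho)\ge\Hn_I/45$ with $I=\min\{K,\lfloor\rho\rfloor\}$, and $L^*(\rho)=O(\ln(e\rho))$.
\end{thm}

\begin{IEEEproof}
Number the arms $1,...,K$. Let $\lambda$ have zero rewards and Bernoulli costs with means $\tau+g_i$, where $\min_ig_i$ exceeds some tolerance in the range. An algorithm attaining a finite $L$ returns $\emptyset$ on $\lambda$ with probability tending to one. For $\epsilon_i$ in the range, obtain $\nu^i$ by lowering the cost of arm $i$ to $\tau-\epsilon_i$. Then $\emptyset$ is not $\epsilon_i$-correct for $\nu^i$. By~(\ref{attain}) and~(\ref{com}),
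\[
\frac{2\epsilon_i^2}{L\,\kappa_{\epsilon_i}(\nu^i)}\le\kl(\tau+g_i,\tau-\epsilon_i)\,\liminf_{H\to\infty}\frac{E_\lambda[N(i)]}{H}.
\]
The lower limits on the right sum to at most one. For any set of indices $i$, it follows that
\begin{equation}
\label{sum}
L\ge\sum_i\frac{2\epsilon_i^2}{\kappa_{\epsilon_i}(\nu^i)\,\kl(\tau+g_i,\tau-\epsilon_i)}.
\end{equation}

\noindent\textbf{Lower bound for $\rho=\infty$:} Fix $s\in(0,1/2)$, and take $\epsilon_i=\be s^{2(K-i)+1}$ and $g_i=s\epsilon_i$. For $j>i$, we have $g_j\ge\epsilon_i/s$. Thus $\kappa_{\epsilon_i}(\nu^i)\le i+Ks^2$. The second derivative of $\kl(p,p')$ in $p$ is $1/(p(1-p))$, which is at most $4/(1-4s^2)$ on $[\tau-\epsilon_i,\tau+g_i]$. Taylor's theorem gives
\[
\kl(\tau+g_i,\tau-\epsilon_i)\le\frac{2(1+s)^2\epsilon_i^2}{1-4s^2}.
\]
By~(\ref{sum}),
\[
L\ge\frac{1-4s^2}{(1+s)^2}\sum_{i=1}^K\frac1{i+Ks^2}.
\]
Letting $s\to0$ gives $L\ge\Hn_K$.

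\noindent\textbf{Lower bound for $\rho<\infty$:} Let $\eta=\be/\rho$. Take $g_i=2i\eta\le1/4$ for all $i$, and $\epsilon_i=i\eta$ for $i\le I$. Then $\kappa_{\epsilon_i}(\nu^i)\le i+\sum_{j>i}i^2/(4j^2)\le2i$. By~(\ref{klb}), the relative entropy in~(\ref{sum}) is at most $45\epsilon_i^2$. Hence $L\ge\Hn_I/45$.

\noindent\textbf{Upper bound for $\rho<\infty$:} We use the following consequence of~\cite[Theorem~2]{apt} for distributions on $[0,1]$. Given a budget $B$, a threshold $t$, and a precision $\gamma>0$, APT labels every arm as above or below $t$. The probability $p_B$ that it mislabels some arm with $|C(a)-t|>\gamma$ satisfies
\[
\liminf_{B\to\infty}-\frac1B\ln p_B\ge c_0\Bigl(\sum_{a\in A}(|C(a)-t|+\gamma)^{-2}\Bigr)^{-1}
\]
for an absolute constant $c_0>0$.

Let $R=\lceil\log_2\rho\rceil$. For each level $k=0,...,R$, put $\eta_k=2^{-k}\be$ and run APT twice, with thresholds $\tau\pm\eta_k/2$, precision $\eta_k/4$, and budget $\lfloor H/(2R+2)\rfloor$. Level $k$ declares an arm feasible if the arm is labelled below the lower threshold. Otherwise, it declares the arm infeasible if the arm is labelled above the upper threshold. If both runs succeed, all declarations of level $k$ are true, and every arm with $\Gamma(a)\ge\eta_k$ receives one. Give each arm its declaration from the smallest $k$ at which it has one, and return the arms declared feasible.

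For $\epsilon$ in the range, let $k^*$ be the least $k$ with $\eta_k\le\epsilon$. The output is $\epsilon$-correct if all runs at levels $k\le k^*$ succeed. At these levels $\eta_k\ge\epsilon/2$, so for either threshold $t$,
\[
|C(a)-t|+\eta_k/4\ge\max\{\Gamma(a)-\eta_k/4,\ \eta_k/4\}\ge\max\{\Gamma(a)/2,\ \epsilon/8\}\ge G(a)/8.
\]
Each such run thus fails with exponent at least $c_0\epsilon^2/(128(R+1)\kappa_\epsilon(\nu))$ in $H$. A union bound gives $L^*(\rho)=O(R+1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Theorem~\ref{sc} gives $L^*(\rho)\le528\rho^2J$ for $\rho^2\le K$, and equal sampling gives $L^*(\rho)\le K$ for every $\rho$. These are the upper bounds in (a) and (b).

An algorithm attaining a finite $L$ satisfies the hypothesis of Theorem~\ref{one} or~\ref{chain} for all large $H$, with $\epsilon=\be$ and any ratio at most $\rho$ that the theorem allows. The families are finite, so one instance satisfies the conclusion for infinitely many $H$. Comparing with~(\ref{attain}), Theorem~\ref{chain} at ratio $\sqrt{r'}$, where $r'=\min\{\rho^2,d\}$, gives
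\[
L\ge r'\Hn_{\lfloor d/r'\rfloor}/130.
\]
If $m\le K/2$, then $r'\ge r/2$ and $d/r'\ge K/(2r)$. Since $\Hn_{\lfloor x\rfloor}\ge\max\{1,\ln x\}$ for $x\ge1$, we have $\Hn_{\lfloor d/r'\rfloor}\ge\frac13\ln(eK/r)$. This proves (a). In the same way, Theorem~\ref{one} at ratio $\sqrt r$ gives $L\ge r/800$ for $K\ge3$. The case $K=2$ is covered by (a), so (b) follows.

Finally, Theorem~\ref{sfd} gives $L^*(\rho)\le\Hn_K$ for $m=K$ and every $\rho$. Together with Theorem~\ref{thr}, this proves (c).
\end{IEEEproof}

\section{Concluding Remarks}

When a selection has to be made among the feasible arms, the tolerance should be given to the algorithm. Under the assumptions of Theorem~\ref{main} and for $m<K$, uncertainty by a factor $\sqrt K$ already makes equal sampling optimal for the criterion~(\ref{attain}) up to a constant. When only feasibility is to be decided, the loss is logarithmic, and the schedule of CSAR is exactly optimal for an unknown tolerance once its deactivation rule is changed.

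Some questions remain. For $K/2<m<K$, our bounds can differ by the factor $\ln(eK/r)$. Apart from $\Hn_K$, we have not optimized the constants. Because $\kappa_\epsilon\ge1$, the criterion~(\ref{attain}) gives no extra credit on instances so easy that the sum in~(\ref{kappa}) is below one. We have also fixed $\delta=2\epsilon$. The second example in subsection~\ref{issues} shows that some relation between the tolerances is needed, and it would be interesting to find the price when $\epsilon$ and $\delta$ have separate ranges.

\end{document}
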